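# "Stretching": With continuous weights, the dumbest optimizer learns only √n digits of its input

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a ReLU architecture of width $W$ and depth $D$, and let $\hat\theta$ be uniform among the parameters in $[-M,M]$ that fit $n$ labeled points. Madhow and Wang (2026) showed that if a $w$-by-$d$ witness explains the labels, then $\hat\theta$ has risk $\tilde O(wdWD/n)$. This is a factor $d$ worse than the rate for quantized weights. We show that the factor cannot be removed. The sawtooth of depth $d$ has a width-2 witness with weights in $\{0,\pm1,\pm2\}$. A width-3 random interpolator over those five values learns it from $O(d)$ samples. With weights in $[-2,2]$ it needs $\Theta(d^2)$, and until then it is essentially no better than a constant. The obstruction applies to **every** target: a deep continuous random interpolator with $WD\le n$ cannot outperform the best predictor that sees only the first $O(\sqrt n)$ binary digits of the input. Our proof technique, **stretching**, bounds the volume of all good parameters from above. For any target, and any architecture of size up to $2^{ck}$, the parameters that outperform $k$ digits occupy a fraction at most $2^{-ck^2}$ of the cube. The quadratic exponent is optimal.

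## 1 Introduction

A network chosen at random among those that fit the training set can generalize well (Chiang et al., 2023). For weights in a finite alphabet, Buzaglo et al. (2024) explain this by counting. A narrow **witness** for the labels has many equivalent copies in a wide architecture, which gives the rate $O(wWD/n)$ for a fixed alphabet.

Madhow and Wang (2026) carry the argument over to continuous weights. Each weight of the witness must now be thickened into an interval. Errors can grow exponentially through $d$ layers, so the intervals may have length $e^{-\tilde O(d)}$, and the rate becomes $\tilde O(wdWD/n)$. They remove the extra factor when the witness is stable.

Their "deep lift" is only one set of good parameters, however. The same function might have a better witness. Errors in one layer might be cancelled in another, or corrected by spare neurons. This raises the question:

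<p align="center"><b>does a random interpolator really need more data when its weights are continuous?</b></p>

We show that it does. Write $\mathcal C_M(W,D)$ for the cube of parameters and $g_\theta$ for the function that $\theta$ computes. Given data $\{(x_i,y_i)\}_{i=1}^n$, we study

$$\hat\theta\sim U^{W,D,M}_{\tau,n}:=\operatorname{Unif}\Big\{\theta\in\mathcal C_M(W,D):\max_i|g_\theta(x_i)-y_i|\le\tau\Big\}$$

through its risk $\Delta_\tau(\theta;f):=\Pr_{x\sim\mu_X}[|g_\theta(x)-f(x)|>\tau]$. For fixed $\tau$ and $M$, our findings are as follows.

**A limit on every lift.** For any $f$, consider the parameters that predict $f$ better than every function of the first $k$ digits of $x$. They have relative volume at most $2^{-ck^2}$ (Theorem 2). This holds for widths and depths up to $2^{ck}$.

**A lower bound for every target.** If $k\le D$ and $k^2\ge C(n+WD)$, then $\hat\theta$ lies outside that set with high probability (Theorem 3). So when $WD\le n$, any witness that uses its depth to place information at scale $2^{-\Omega(d)}$ requires $\Omega(d^2)$ samples.

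**Continuous versus quantized weights.** For the sawtooth with $W=3$ and $D=d$, the worst-case risk is $\Theta(\min\{1,d^2/n\})$. With five-valued weights it is $O(d/n)$ (Corollary 5). The bound of Madhow and Wang is $O(d^2\log d/n)$ here, so it is tight up to its logarithm.

**Key techniques.** To resolve $k$ digits, a network must cut the input line many times. At each cut, some neuron is active on one side only. A small change in its outgoing weights has exactly the effect of **stretching** the input on that side, whatever the later layers compute. A rapidly oscillating target does not survive such a stretch. Each cut therefore requires a coincidence of probability $2^{-\Omega(k)}$, and we show that $\Omega(k)$ of these probabilities multiply. Over a finite alphabet the same coincidences are cheap, since two weights are exactly equal with constant probability.

To turn a volume bound into a risk bound, we must show that some other interpolators have more volume. We build a width-3 memorization gadget whose lift has relative volume $e^{-O(n+WD)}$.

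### 1.1 Related work

Buzaglo et al. (2024), Harel et al. (2024) and Madhow and Wang (2026) prove generalization from lower bounds on volume. Nagayasu and Watanabe (2023) give related asymptotic bounds for Bayesian ReLU networks. On the negative side, Peleg and Hein (2024) observe that random interpolators lag behind SGD, and Alexander et al. (2025) prove that they fail in wide matrix factorization. None of these works gives a lower bound in the depth of the witness.

The VC dimension of $w$-by-$d$ networks is $\tilde\Theta(w^2d^2)$ (Bartlett et al., 2019), so some real-weight witnesses are hard for every learner. Those witnesses store many bits in each weight. The argument cannot apply to constant-width witnesses over a fixed alphabet, because there are only $2^{O(d)}$ of them.

The closest upper bound on volume that we know is due to Zhang et al. (2023), who show that few two-layer networks fit an oscillatory target. For deep networks, Hanin and Rolnick (2019) bound the expected number of linear pieces. Counting pieces cannot give our exponent: an expanding fold remains one under small constant perturbations, so $2^{\Omega(d)}$ pieces occur with probability $2^{-O(d)}$. Shamir (2018) and Malach et al. (2021) show that oscillatory targets are hard for gradient methods, whereas our learner has no computational limit. Like Shamir, we use the near-orthogonality of different dilations of an oscillatory function.

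## 2 Preliminaries

We use the architecture of Madhow and Wang with scalar output. A parameter $\theta\in\mathcal C_M(W,D)$ specifies $D$ fully connected layers $x_j=\sigma(W_jx_{j-1}+b_j)$ of width $W$ and a readout $g_\theta(x)=Rx_D$. Here $x_0=x\in[0,1]^p$, $\sigma(z)=\max\{z,0\}$, and all entries lie in $[-M,M]$. We write $\Pi$ for the uniform probability measure on $\mathcal C_M(W,D)$ and $|I|$ for the Lebesgue measure of $I\subseteq\mathbb R$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$.

Let $\Lambda(u):=1-\operatorname{dist}(u,2\mathbb Z)$. The **sawtooth** of depth $d\ge1$ (Telgarsky, 2016) is $f_d(x):=\Lambda(2^dx)$ on $[0,1]$. With $f_0(x):=x$,

$$f_j=|2f_{j-1}-1|=\sigma(2f_{j-1}-1)+\sigma(1-2f_{j-1}).\tag{1}$$

So $f_d$ has a witness in $\mathcal C_2(2,d)$ with weights in $\{0,\pm1,\pm2\}$ and activations in $[0,1]$.

## 3 Regression setting

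Unless stated otherwise, the covariates are i.i.d. from $\mu_X=\operatorname{Unif}[0,1]^p$. The target is any measurable $f:[0,1]^p\to[0,1]$, fixed before the sample is drawn.

**Definition 1 (Beating $k$ digits).** Let $\operatorname{Hist}_k(f,\tau)$ be the infimum of $\Pr_x[|h(x)-f(x)|>\tau]$ over functions $h$ that depend only on the first $k$ binary digits of each coordinate. Put $\epsilon_k:=2^{-k/1250}$. We say that $\theta$ **beats $k$ digits** if

$$\Delta_\tau(\theta;f)<\operatorname{Hist}_k(f,\tau+\epsilon_k)-\epsilon_k .$$

### 3.1 The volume of good parameters

**Theorem 2 (Volume upper bound).** Let $k\ge C$, $W,D\le2^{ck}$, $M>0$ and $\tau\in(0,1]$. For every target $f$,

$$\Pi\{\theta:\theta\text{ beats }k\text{ digits}\}\le2^{-ck^2}.$$

Theorem 2 does not refer to a witness, so it limits every lifting construction at once. It also limits PAC-Bayes bounds with prior $\Pi$. A posterior that beats $k$ digits with probability $1/2$ has divergence $\Omega(k^2)$ from $\Pi$.

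### 3.2 Regression with an arbitrary ground truth

A small volume does not by itself imply failure, since the interpolating set is also small. The next theorem concerns the risk itself.

**Theorem 3 (Lower bound for every target).** Let $W\ge3$, $M\ge2$ and $\tau\in(0,1/2]$. Let $k\le D$ be an integer with

$$k\ge C\log\frac1\tau,\qquad k^2\ge C\Big(n\log\frac1\tau+WD+D\log M\Big).$$

Fix a target $f$. Let the labels be any numbers in $[0,1]$, possibly depending on the sample, for example $y_i=f(x_i)$. Then for $\hat\theta\sim U^{W,D,M}_{\tau,n}$,

$$\Pr_{x^n,\hat\theta}\big[\hat\theta\text{ beats }k\text{ digits}\big]\le2^{-ck}.$$

The guarantees of Madhow and Wang are informative only when $WD\le n$. In that regime, with $\tau$ and $M$ fixed, the condition on $k$ reads $k\gtrsim\sqrt n$. Theorem 3 is then a converse to their results: a target that $\hat\theta$ learns from $n$ samples is close to a function of $O(\sqrt n)$ digits. The theorem also covers corrupted labels in $[0,1]$ and the choice $M=\operatorname{poly}(n)$ used in their noisy setting.

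**Remark 4 (Shallower architectures).** No network at all beats $\max\{C,\lceil2D\log_2(W+1)\rceil\}$ digits (Appendix D). So if $D<k$, the conclusion of Theorem 3 holds with $O(k\log W)$ in place of $k$.

**Example: the sawtooth.** On each dyadic interval of length $2^{-d}$, the values of $f_d$ are uniform on $[0,1]$. Hence $\operatorname{Hist}_d(f_d,\tau)=1-2\tau$ for $\tau\le1/2$. This is the risk of always predicting $1/2$.

**Corollary 5 (Continuous versus quantized weights).** Let $p=1$, $M=2$, $\tau\in(0,1/2)$ and $y_i=f_d(x_i)$. There are $c,C>0$, depending only on $\tau$, such that the following hold whenever $W\ge3$, $D\ge d\ge C$ and $WD\le cd^2$.

1. If $\mu_X$ is uniform and $n\le cd^2$, then $\Delta_\tau(\hat\theta;f_d)\ge1-2\tau-2^{-cd}$ with probability at least $1-2^{-cd}$.
2. For every $n$, there is a $\mu_X$ on $[0,1]$ for which $\Delta_\tau(\hat\theta;f_d)\ge c\min\{1,d^2/n\}$ with probability at least $1-2^{-cd}$.
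3. For every $n$ and every $\mu_X$ on $[0,1]$, we have $\Delta_\tau(\hat\theta;f_d)\le(Cd^2+\log\frac1\delta)/n$ with probability at least $1-\delta$.
4. If $\hat\theta$ is instead uniform among interpolators with entries in $\{0,\pm1,\pm2\}$, then part 3 holds with $WD$ in place of $d^2$.

Part 4 is the counting argument of Buzaglo et al., included for comparison. Part 3 shows that the order $\sqrt n$ in Theorem 3 is optimal, and its proof shows that the order $k^2$ in Theorem 2 is optimal.

## 4 Proof Sketch

We outline the argument here. The appendices contain complete proofs.

**Correlation with a balanced function.** Call $\varphi:\mathbb R\to[-1,1]$ **$N$-balanced** if it vanishes outside $[0,1]$ and integrates to zero on each interval $[j/N,(j+1)/N]$. Beating $k$ digits requires correlating with one of a few $2^k$-balanced functions determined by $f$. For a network function $g$ on the line and an interval $Y\subseteq\mathbb R$, define the correlation on an interval $I$ by

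$$A(I):=\Big|\int_I\mathbf 1_Y(g(x))\,\varphi(x)\,dx\Big|.$$

If $g$ is affine on $I$, then $A(I)\le1/N$.

**Stretching.** Suppose the activations of some layer are affine on $I$, and neuron $v$ has activation $\alpha_v(x-t)$ there. Let $y(x)$ be the preactivation vector of the next layer, with slope $y'$. Adding $(\lambda-1)y'/\alpha_v$ to the outgoing weights of $v$ replaces $y(x)$ by

$$y(x)+(\lambda-1)(x-t)y'=y(S_{t,\lambda}x),\qquad S_{t,\lambda}x:=t+\lambda(x-t).$$

Nothing changes where $v$ is inactive, and for $\lambda$ near 1 the map nearly preserves volume. For most $t$, a fixed function correlates with $\varphi\circ S_{t,\lambda}$ for only an $N^{-c}$ fraction of the values of $\lambda$. So it costs a factor $N^{-c}$ for both sides of the cut to be correlated with $\varphi$.

**Many cuts are needed.** We follow the linear pieces through the layers. At each layer, either one piece retains nearly all the correlation, or the correlation is shared. In the second case we find $r\ge1$ separate stretches and a piece that retains a fraction $5^{-r}$. The correlation must eventually fall to $1/N$, so we collect $\Omega(\log N)$ stretches.

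**Lemma 6 (Informal; Proposition 8 in the appendix).** If $W,D\le N^c$, then $\Pi[A([0,1])\ge N^{-c}]\le e^{-c\log^2N}$.

**Numerator/denominator decomposition.** If $S$ is the interpolating set and $\mathcal G$ is the set that beats $k$ digits, then $\hat\theta\in\mathcal G$ with probability at most $\Pi(\mathcal G)/\Pi(S)$. This is the ratio used by Madhow and Wang, now with the good parameters in the numerator. For the denominator, we fit the labels with a width-3 network of depth $m=O(\sqrt n)$. It has $O(m)$ weights, each needed to $O(m)$ bits, so $\Pi(S)\ge e^{-O(n+WD)}$. Memorizers therefore outweigh $\mathcal G$ until $n+WD$ is of order $k^2$.

## 5 Conclusion

The factor $d$ that appears when deep lifts are made continuous reflects the behavior of the learner. A narrow witness with structure at scale $2^{-d}$ costs $\Omega(d^2)$ samples, however short its description. Quantizing the weights can reduce this to $O(d)$.

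Our constants are very small and have not been optimized. The volume bound holds for exponentially large architectures, but the risk bound needs $WD\lesssim k^2$. We do not address the optimal dependence on $w$, $W$ and $D$. Stretching also relies on fully connected layers with independent weights, so the results do not cover weight sharing or fixed skip connections.

## A Stretching destroys correlation

An oscillatory function can tolerate stretching about a special point, as $\sin(N\log|x-t|)$ does about $t$. The next lemma shows that such points are rare. Its Fourier step is the admissibility computation for the continuous wavelet transform (Grossmann and Morlet, 1984).

**Lemma 7 (Decorrelation).** Let $\varphi$ be $N$-balanced. There is a set $\mathcal B\subseteq[0,1]$ with $|\mathcal B|\le6N^{-1/10}$ such that, for all $t\in[0,1]\setminus\mathcal B$ and all measurable $G:[0,1]\to[-1,1]$,

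$$\int_1^2\Big|\int_0^1G(x)\,\varphi(S_{t,\lambda}x)\,dx\Big|\,d\lambda\le N^{-1/10}.$$

*Proof.* The antiderivative $\Psi$ of $\varphi$ is supported in $[0,1]$ and satisfies $|\Psi|\le1/(2N)$. Let $K(\nu,\beta):=\int\varphi(x)\varphi(\nu x+\beta)\,dx$. Its Fourier transform in $\beta$ is $\hat\varphi(\xi)\hat\varphi(-\nu\xi)$. By Plancherel and $\hat\varphi=2\pi i\xi\hat\Psi$,

$$\int_{1/2}^2\!\int_{\mathbb R}K^2\,d\beta\,d\nu\le\|\varphi\|_2^2\int\frac{|\hat\varphi(\xi)|^2}{|\xi|}\,d\xi\le2\pi\|\varphi\|_2^3\|\Psi\|_2\le\frac\pi N.$$

Put $\mathcal E(t):=\int_{1/2}^2K(\nu,(1-\nu)t)^2\,d\nu$. Use $|K|\le1$ where $|1-\nu|\le N^{-1/2}$, and substitute $\beta=(1-\nu)t$ elsewhere. This gives $\int_0^1\mathcal E\le(2+\pi)N^{-1/2}$. So $\mathcal B:=\{t\in[0,1]:\mathcal E(t)>N^{-2/5}\}$ has the stated measure.

Fix $t\notin\mathcal B$ and write $\varphi_\lambda:=\varphi\circ S_{t,\lambda}$. Since $\langle\varphi_\lambda,\varphi_{\lambda'}\rangle=\lambda^{-1}\langle\varphi,\varphi_{\lambda'/\lambda}\rangle$, we have $\int_1^2\langle\varphi_\lambda,\varphi_{\lambda'}\rangle^2d\lambda'\le\mathcal E(t)$ for each $\lambda\in[1,2]$. Let $\varepsilon(\lambda)$ be the sign of $\langle G,\varphi_\lambda\rangle$. Two applications of Cauchy–Schwarz give

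$$\Big(\int_1^2|\langle G,\varphi_\lambda\rangle|\,d\lambda\Big)^2\le\Big\|\int_1^2\varepsilon(\lambda)\varphi_\lambda\,d\lambda\Big\|_2^2\le\iint_{[1,2]^2}|\langle\varphi_\lambda,\varphi_{\lambda'}\rangle|\le\mathcal E(t)^{1/2}\le N^{-1/5}.\qquad\square$$

## B The volume of correlated networks

Throughout this appendix, $q$ exceeds a large absolute constant, $W+1\le q$, and $N\ge q^{250}$. We fix an $N$-balanced $\varphi$, its set $\mathcal B$, and an interval $Y\subseteq\mathbb R$. Set

$$\kappa:=\log_5q,\qquad\gamma:=q^{-4},\qquad\eta:=q^{-13}.$$

A **random tail** of depth $L\ge0$ is a network with at most $q-1$ inputs, $L$ hidden layers of width $W$, and a scalar readout, which we count as layer $L+1$. Its parameters are independent. Those of layer $j$ are uniform on $[-M_j,M_j]$, where the $M_j>0$ are arbitrary.

**Proposition 8.** Let $J\subseteq[0,1]$ be an interval. Let $h$ be an affine map from $\mathbb R$ to the input space whose coordinates are nonnegative on $J$. Let $g$ be a random tail of depth $L$ composed with $h$. For every $a>0$,

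$$\Pr[A(J)\ge a]\le|J|\,\Phi_L(a),\qquad\Phi_L(a):=(1+1/q)^L\,q\,(qa)^{-\kappa}.$$

The factor $|J|$ lets us sum over the pieces of a partition without loss. In B.1 and B.2 we assume that $L\ge1$ and that the slope $h'$ is nonzero.

### B.1 Pieces and regular neurons

Let $V$ denote the first layer, with rows $V_w$ that include the biases. Neuron $w$ has preactivation

$$z_w(x)=\langle V_w,(h(x),1)\rangle=\alpha_w(x-t_w),\qquad x\in\mathbb R.$$

Almost surely the slopes $\alpha_w$ are nonzero and the zeros $t_w$ are distinct. The zeros cut $\mathbb R$ into open intervals $\tilde I_0,\dots,\tilde I_W$, numbered from left to right. The **pieces** are $I_i:=\tilde I_i\cap J$. We call $w$ **active** on $I_i$ if $z_w>0$ on $\tilde I_i$, and **inactive** otherwise.

Call $v$ **central** if $t_v\in J$ is at distance at least $\gamma$ from both ends of $J$. A central neuron is **regular** if

$$|\alpha_v|\ge q^{-7}M_1\|h'\|_\infty\quad\text{and}\quad t_v\notin\mathcal B,$$

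and **degenerate** otherwise. These properties depend only on $V_v$.

**Lemma 9.** Each neuron is degenerate with probability at most $q^{-6}$, independently of the others.

*Proof.* Choose $j$ with $|h_j'|=\|h'\|_\infty$, and condition on all entries of $V_v$ except $\zeta:=V_{vj}$. Then $z_v=\zeta h_j+\ell$ for a fixed affine function $\ell$. The slope $\zeta h_j'+\ell'$ violates the first condition with probability at most $q^{-7}$.

Let $t\in J$ be at distance at least $\gamma$ from both ends. Since $h_j\ge0$ on $J$, we have $h_j(t)\ge\gamma|h_j'|$. The zero of $z_v$ is at $t$ exactly when $\zeta=\zeta(t):=-\ell(t)/h_j(t)$. Wherever $|\zeta(t)|\le M_1$,

$$|\zeta'(t)|=\frac{|\ell'+\zeta(t)h_j'|}{h_j(t)}\le\frac{qM_1}\gamma.$$

So $v$ is central with $t_v\in\mathcal B$ with probability at most $q|\mathcal B|/(2\gamma)\le3q^{-20}$. $\square$

### B.2 Stretching either side of a cut

For an interval $I\subseteq J$, define

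$$A_{t,\lambda}(I):=\Big|\int_I\mathbf 1_Y(g(x))\,\varphi(S_{t,\lambda}x)\,dx\Big|,$$

so that $A_{t,1}=A$. Fix any network parameters and any $t\in[0,1]\setminus\mathcal B$. For $\lambda$ uniform on $[1,1+\eta]$, Lemma 7 and Markov's inequality give

$$\Pr_\lambda[A_{t,\lambda}(I)\ge\gamma/2]\le\frac{2q^{-25}}{\eta\gamma}=2q^{-8}.\tag{2}$$

Stretching may move a parameter slightly outside its range. To **enlarge** a parameter of layer $j$ means to draw it from $[-M_j^+,M_j^+]$, where $M_j^+:=(1+q^{-3})M_j$. A layer has at most $q^2$ parameters, so enlarging some or all of them multiplies the volume by at most $e^{1/q}$. Regularity is always defined with the original $M_1$. If $v$ is regular, then even when $V$ is enlarged,

$$|\alpha_w|\le2q^8|\alpha_v|\quad\text{for all }w.\tag{3}$$

**Lemma 10 (Active side).** Fix $V$, possibly in the enlarged range. Let $v$ be regular and active on the piece $I$, and put $t:=t_v$. Fix all later parameters within their ranges, except the vector $u$ of outgoing weights of $v$. For all $\lambda,\lambda'\in[1,1+\eta]$ and $b>0$,

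$$\Pr_u[A_{t,\lambda}(I)\ge b]\le2\Pr_{u\text{ enlarged}}[A_{t,\lambda'}(I)\ge b-3\eta].\tag{4}$$

In particular, $\Pr_u[A(I)\ge\gamma]\le q^{-5}$.

*Proof.* On $I$, the preactivation vector of layer 2 equals an affine function $y$, which we extend to $\mathbb R$. Its slope $y'$ is $\alpha_vu$ plus a vector that does not depend on $u$. Let $\nu:=\lambda'/\lambda$, so that $|\nu-1|\le\eta$, and set

$$\tilde u:=u+(\nu-1)y'/\alpha_v.$$

The map $u\mapsto\tilde u$ is affine with linear part $\nu\,\mathrm{Id}$. By (3), it moves each coordinate by at most $\eta\cdot qM_2\cdot2q^8\le q^{-3}M_2$. So $\tilde u$ lies in the enlarged range.

Let $F(x)$ be the indicator that the rest of the network maps $y(x)$ into $Y$. Replacing $u$ by $\tilde u$ replaces $y$ by $y\circ S_{t,\nu}$ on $I$. Since $S_{t,\lambda'}=S_{t,\lambda}S_{t,\nu}$, the new value of $A_{t,\lambda'}(I)$ is

$$\Big|\int_IF(S_{t,\nu}x)\,\varphi(S_{t,\lambda}S_{t,\nu}x)\,dx\Big|=\frac1\nu\Big|\int_{S_{t,\nu}I}F(x)\,\varphi(S_{t,\lambda}x)\,dx\Big|.$$

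The endpoints of $S_{t,\nu}I$ are within $\eta$ of those of $I$. So this is at least the old value of $A_{t,\lambda}(I)$ minus $3\eta$. Comparing volumes gives (4), because $(1-\eta)^{-q}e^{1/q}\le2$.

For the last claim, take $\lambda=1$ and $b=\gamma$, average over $\lambda'$, and apply (2). The result is at most $4q^{-8}\le q^{-5}$. $\square$

The outgoing weights of $v$ have no effect on its inactive side. To stretch that side, we stretch the whole line using layer 1, and then undo the stretch on the active side.

**Lemma 11 (Inactive side).** Fix $v,i,i'$. Let $E$ be the event that $v$ is regular, active on $I_i$ and inactive on $I_{i'}$. Let $\Pr^+$ be the law in which layers 1 and 2 are enlarged. For $b>5\eta$,

$$\Pr[E,\ A(I_i)\ge b,\ A(I_{i'})\ge\gamma]\le16q^{-8}\,{\Pr}^+[A(I_i)\ge b-5\eta].$$

*Proof.* For $\lambda\in[1,1+\eta]$, define a map $T_\lambda$ on $\{V:\alpha_v\ne0\}$ by

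$$(T_\lambda V)_w:=V_w+(\lambda-1)\frac{\alpha_w}{\alpha_v}V_v\qquad\text{for every }w,\text{ including }v.$$

It has inverse $T_{1/\lambda}$. Its Jacobian matrix is block triangular. The block of row $v$ is $\lambda\,\mathrm{Id}$, and every other diagonal block is a rank-one update of the identity with determinant $\lambda$. So $T_\lambda$ does not decrease volume. By (3), it maps $E$ into the enlarged range.

Write $t:=t_v$ and $S:=S_{t,\lambda}$. The map replaces each $z_w$ by $z_w\circ S$. It therefore replaces $g$ by $g\circ S$ and $\tilde I_j$ by $S^{-1}\tilde I_j$. It fixes $t$ and multiplies $\alpha_v$ by $\lambda$, so the conditions defining $E$ are preserved. For each $j$, the new value of $A_{t,\lambda}(I_j)$ is

$$\frac1\lambda\Big|\int_{\tilde I_j\cap SJ}\mathbf 1_Y(g)\,\varphi\Big|,$$

written in terms of the old $g$ and $\tilde I_j$. Since $J\subseteq SJ$ and $|SJ\setminus J|\le\eta$, this is at least the old $A(I_j)$ minus $2\eta$. Hence the probability in the lemma is at most

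$$2\Pr_{V\text{ enlarged}}\big[E,\ A_{t,\lambda}(I_i)\ge b-2\eta,\ A_{t,\lambda}(I_{i'})\ge\gamma/2\big].$$

Condition on everything except the outgoing weights $u$ of $v$. Neither $E$ nor $A_{t,\lambda}(I_{i'})$ depends on $u$. By (4) with $\lambda'=1$, the last display is at most

$$4\Pr_{V,u\text{ enlarged}}\big[E,\ A(I_i)\ge b-5\eta,\ A_{t,\lambda}(I_{i'})\ge\gamma/2\big].$$

Only the last event now involves $\lambda$. Averaging over $\lambda$ and using (2) replaces it by a factor $2q^{-8}$. Enlarging the rest of layer 2 costs at most another factor 2. $\square$

### B.3 Proof of Proposition 8

We have $A(J)\le|J|$, so we may assume $|J|\ge a$. If $a\le1/q$, the claimed bound is then at least $(qa)^{1-\kappa}\ge1$. So let $a>1/q$.

If $L=0$ or $h$ is constant, then $g$ is affine on $J$. The set $\{x\in J:g(x)\in Y\}$ is an interval, and $A(J)\le1/N<a$.

Otherwise we use induction on $L$. Write $\Phi:=\Phi_{L-1}$. On each piece, the output of layer 1 is affine and nonnegative, and the remaining layers form a random tail of depth $L-1$. So for every $V$ and $b>0$,

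$$\sum_i\Pr[A(I_i)\ge b\mid V]\le|J|\,\Phi(b).\tag{5}$$

The same holds when layer 2 is enlarged, since the $M_j$ are arbitrary. Note that $\Phi(a5^{-r})=q^r\Phi(a)$.

**How the correlation can be shared.** Let $a':=(1-q^{-2})a$. We claim that $A(J)\ge a$ implies one of the following events.

- **(O)** Some piece has $A(I_i)\ge a'$.
- **(P)** A central neuron is active on a piece with $A\ge a'/4$ and inactive on a piece with $A\ge\gamma$.
- **(Q$_r$)**, for some $r\ge1$. There are pieces $K_0,\dots,K_r$ and central neurons $v_1,\dots,v_r$ such that $v_j$ is active on $K_j$ and inactive on $K_0,\dots,K_{j-1}$. Moreover, $A(K_0)\ge a5^{-r}$ and $A(K_j)\ge\gamma$ for $j\ge1$.

To see this, call a piece *heavy* if its correlation is at least $\gamma$. Heavy pieces have length at least $\gamma$, so a neuron whose zero lies between two of them is central. The other pieces contribute at most $q\gamma\le aq^{-2}$ in total. Hence the correlations $b_0\ge b_1\ge\cdots$ of the heavy pieces sum to at least $a'$.

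If there is only one heavy piece, (O) holds. If there are several and $b_0\ge a'/4$, take a neuron whose zero separates the top two. Then (P) holds if it is active on the top piece, and (Q$_1$) holds if it is not.

Suppose finally that $b_0<a'/4$. Then $b_{2r-1}\ge a'4^{-r}$ for some $r\ge1$, since otherwise

$$\sum_jb_j<a'\Big(\frac14+2\sum_{r\ge1}4^{-r}\Big)<a'.$$

This gives $2r$ heavy pieces, each with correlation at least $a'4^{-r}\ge a5^{-r}$. Order them from left to right, and choose one zero between each consecutive pair. Among these $2r-1$ neurons, $r$ have slopes of the same sign. If the sign is positive, call them $v_1,\dots,v_r$ from left to right. Let $K_0$ be the leftmost of the $2r$ pieces, and let $K_j$ be the first of them to the right of $t_{v_j}$. Then (Q$_r$) holds. A negative sign is symmetric. This proves the claim.

**Event (O).** By (5), its probability is at most $(1-q^{-2})^{-\kappa}|J|\Phi(a)$.

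**Event (P).** By Lemma 9, some neuron is degenerate with probability at most $q^{-5}$. By (5), this case contributes at most $q^{-5}|J|\Phi(a/5)=q^{-4}|J|\Phi(a)$.

For a regular neuron, apply Lemma 11 with $b=a'/4$, noting that $b-5\eta\ge a/5$. Sum over $i$ using (5), and then over the at most $q^2$ pairs $(v,i')$. This case contributes at most $16q^{-5}|J|\Phi(a)$.

**Event (Q$_r$).** Condition on $V$, and let $Z$ be the number of degenerate neurons. Fix pieces and central neurons with the required activity pattern. The correlations on $K_0,\dots,K_{r-1}$ do not depend on the outgoing weights of $v_r$.

If $v_r$ is regular, we integrate over those weights. By Lemma 10, this removes the condition $A(K_r)\ge\gamma$ and gains a factor $q^{-5}$. If $v_r$ is degenerate, we simply drop the condition. We repeat this for $v_{r-1},\dots,v_1$. The $v_j$ are distinct, so at least $r-Z$ of them are regular. The conditional probability for this choice is therefore at most

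$$q^{-5(r-Z)}\Pr[A(K_0)\ge a5^{-r}\mid V].$$

There are at most $q^{2r}$ choices of $(K_j,v_j)_{j\ge1}$, and we sum over $K_0$ using (5). Lemma 9 gives $\mathbb E\,q^{5Z}\le(1+1/q)^W\le e$. Therefore

$$\Pr[(\mathrm Q_r)]\le e\,q^{2r}q^{-5r}q^r|J|\Phi(a)=e\,q^{-2r}|J|\Phi(a).$$

**Summing.** For large $q$,

$$\Pr[A(J)\ge a]\le\Big((1-q^{-2})^{-\kappa}+q^{-4}+16q^{-5}+\frac e{q^2-1}\Big)|J|\Phi(a)\le\Big(1+\frac1q\Big)|J|\Phi(a).\qquad\square$$

## C A memorization gadget and its lift

Constant-width memorization at depth $\tilde O(\sqrt n)$ is due to Vardi et al. (2022); see also Yang and Yang (2026). We need width 3, weights in $[-2,2]$ and no logarithmic loss, which we obtain for random inputs. The gadget sums sawtooth functions, as in Yarotsky (2017), and passes the sum through another sawtooth.

**Lemma 12 (Memorization gadget).** Let $\tau\in(0,1/2]$, and let the integer $m\ge1$ satisfy $8n/\tau\le2^{m/4}$ and $(1+4/\tau)^n\le2^{m^2/4}$. Let $x_1,\dots,x_n$ be i.i.d. uniform on $[0,1]$. With probability at least $1-6\cdot2^{-m/4}$, the following holds for all $y\in[0,1]^n$. Some $\theta_0\in\mathcal C_2(3,3m+2)$ has activations and output in $[0,1]$ on $[0,1]$, and satisfies

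$$\max_i|g_{\theta_0}(x_i)-y_i|\le\tau/2,\qquad g_{\theta_0}(0)=1.$$

*Proof.* For $\xi\in\mathbb Z^m$, let $P_\xi:=\sum_{j=1}^m2^{m-j+1}\xi_jf_j$.

**Equidistribution.** On each dyadic interval of length $2^{-m}$, the function $f_j$ has slope $\varepsilon_j2^j$. The sign $\varepsilon_j$ is determined by the $j$th binary digit, so $\varepsilon$ is uniform on $\{\pm1\}^m$ for a random interval. Across that interval, $P_\xi$ is affine and changes by $2\langle\varepsilon,\xi\rangle\in2\mathbb Z$. Given the interval, $P_\xi(x)$ is therefore uniform on $\mathbb T:=\mathbb R/2\mathbb Z$ unless $\langle\varepsilon,\xi\rangle=0$. Let $\varrho(\xi):=\Pr_\varepsilon[\langle\varepsilon,\xi\rangle=0]$.

**A second moment.** Give $\mathbb T^n$ its uniform probability measure, and put $\beta:=\tau/4$. Let $B_\xi$ be the sup-norm ball of radius $\beta$ about $(P_\xi(x_i))_{i\le n}$. It has measure $\beta^n$. Let $\xi,\xi'$ be independent and uniform on $\{0,\dots,2^m-1\}^m$, and set $H:=\beta^{-n}\mathbb E_\xi\mathbf 1_{B_\xi}$. Then $\int H=1$.

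Two arcs of measure $\beta$ overlap in measure at most $\beta$. Under a uniform relative shift, their mean overlap is $\beta^2$. Hence

$$\mathbb E_{x^n}\int H^2\le\mathbb E_{\xi,\xi'}\big(1+\varrho(\xi-\xi')/\beta\big)^n.$$

The moment $\mathbb E\varrho^l$ is the probability that $Q\xi=Q\xi'$, where $Q$ is a uniform $l\times m$ sign matrix. Given that $Q$ has rank $r$, this probability is at most $2^{-mr}$. An $r$-dimensional subspace contains at most $2^r$ sign vectors, because some $r$ coordinates determine the rest (Odlyzko, 1988). So $Q$ has rank $r$ with probability at most $\binom lr2^{-(m-r)(l-r)}$. Splitting at $r=m/2$ gives

$$\mathbb E\varrho^l\le\sum_{r}\binom lr2^{-m(l-r)/2}\,2^{-mr}+2^{-m^2/2}\le(2^{1-m/2})^l+2^{-m^2/2}.$$

By the binomial theorem and the hypotheses on $m$,

$$\mathbb E_{x^n}\int H^2\le(1+2^{1-m/2}/\beta)^n+2^{-m^2/2}(1+1/\beta)^n\le1+3\cdot2^{-m/4}.$$

The set $\{H=0\}$ has measure at most $\int(H-1)^2=\int H^2-1$. So with the stated probability, $\bigcup_\xi B_\xi$ has measure greater than $1/2$.

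**All labels.** A set of measure greater than $1/2$ meets each of its translates. So every point of $\mathbb T^n$ is a difference of two points of this union. Since $P_\xi$ is linear in $\xi$, there is a $\xi$ with $\|\xi\|_\infty<2^m$ such that each $P_\xi(x_i)$ is within $\tau/2$ of $1-y_i$ modulo 2. The function $\Lambda$ is 1-Lipschitz and $\Lambda(1-y_i)=y_i$. Hence $|\Lambda(P_\xi(x_i))-y_i|\le\tau/2$. Also $P_\xi(0)$ is an even integer, so $\Lambda(P_\xi(0))=1$.

**The network.** Let $\psi:=\frac12+2^{-2m-2}P_\xi=\frac12+\sum_jc_jf_j$, where $|c_j|<2^{-j-1}$. In layer $j\le m$, two neurons compute the two terms of (1). The third holds $\frac12+\sum_{i<j}c_if_i\in[0,1]$. Then $\psi\in[0,1]$ is a linear function of layer $m$, with coefficients of size at most 1. By (1), a further $2m+2$ layers compute $f_{2m+2}(\psi)=\Lambda(2^{2m+1}+P_\xi)=\Lambda(P_\xi)$. $\square$

Next we lift a width-3 network. Following Nagayasu and Watanabe (2023), we silence spare neurons with negative weights and let the readout absorb the gain of spare layers. Only the weights of the witness then need high precision.

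**Lemma 13 (Lift).** Let $\theta_0\in\mathcal C_2(3,L)$ have activations and output in $[0,1]$ on $[0,1]^p$. If $W\ge3$, $D\ge L$, $M\ge2$ and $\tau\in(0,1/2]$, then

$$\Pi\Big\{\theta:\sup_{[0,1]^p}|g_\theta-g_{\theta_0}|\le\frac\tau2\Big\}\ge\exp\Big(-C\Big(L^2+L\log\frac1\tau+WD+D\log M\Big)\Big).$$

*Proof.* Designate three *live* neurons in each of the first $L$ layers, and one in each later layer. Require every other neuron to have a negative bias and negative weights from the preceding live neurons, or from the inputs in layer 1. By induction these neurons vanish on $[0,1]^p$. This requirement has probability at least $2^{-(p+4)WD}$.

Let $\rho:=\tau10^{-L-1}/(4(p+4))$. In the first $L$ layers, require the biases of live neurons, and their weights from live neurons or inputs, to be within $\rho$ of those of $\theta_0$. Match the readout of $\theta_0$ to the same precision. For this, use our readout if $D=L$, and otherwise the live neuron of layer $L+1$, with bias within $\rho$ of zero. These $O(L)$ constraints each have probability at least $\rho/(2M)$.

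The layerwise errors satisfy $e_1\le(p+1)\rho$ and $e_{j+1}\le9e_j+4\rho$. So the resulting function $\tilde g$ is within $\tau/4$ of $g_{\theta_0}$. This finishes the case $D=L$.

If $D>L$, the live neuron of layer $L+1$ holds $\tilde g\in[0,2]$. We keep the live activation of the form $a\tilde g+b$ with $a\in[1,2]$ and $b\in[0,1]$. Given $(a,b)$, it suffices that the next weight $\omega$ lies in $[1/a,2/a]$ and the next bias in $[-\omega b,1-\omega b]$. This has conditional probability at least $1/(8M^2)$. In the last such layer, shorten the bias interval so that the new $b$ is at most $\tau/4$.

Finally, require the live readout weight to lie in $[(1-\tau/8)/a,1/a]$. The output is then within $\tau/4$ of $\tilde g$. Multiplying the probabilities proves the lemma. $\square$

## D Proofs of main results

### D.1 Proof of Theorem 2 and Remark 4

Let $N:=2^k$ and $q:=2^{k/250}$, so that $\epsilon_k=q^{-1/5}$. The hypotheses ensure that $q$ is large and that $p+1,W+1,D\le q$.

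Partition $[-1,2]$ into at most $4q^{1/4}$ intervals $Y_l$ of length at most $q^{-1/4}$, and choose $z_l\in Y_l$. Let $F_l(x):=\mathbf 1\{|f(x)-z_l|\le\tau+\epsilon_k\}$. Then

$$1-\Delta_\tau(\theta;f)\le\sum_l\int\mathbf 1_{Y_l}(g_\theta)\,F_l.$$

Let $E_j$ average a function over dyadic intervals of length $2^{-k}$ in coordinate $j$. Write

$$F_l=\bar F_l+\sum_{j=1}^p\varphi_{l,j},\qquad\bar F_l:=E_p\cdots E_1F_l,\qquad\varphi_{l,j}:=(\mathrm{Id}-E_j)E_{j-1}\cdots E_1F_l.$$

Consider the predictor that, on each dyadic cube, outputs the $z_l$ maximizing $\bar F_l$. It depends on only $k$ digits, so

$$\sum_l\int\mathbf 1_{Y_l}(g_\theta)\,\bar F_l\le\int\max_l\bar F_l\le1-\operatorname{Hist}_k(f,\tau+\epsilon_k).$$

Since $8pq^{-1/4}\le\epsilon_k$, a parameter that beats $k$ digits must satisfy

$$\Big|\int\mathbf 1_{Y_l}(g_\theta)\,\varphi_{l,j}\Big|>2q^{-1/2}\quad\text{for some }l,j.\tag{6}$$

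Fix $l,j$ and a line through the cube parallel to axis $j$. On that line $\varphi_{l,j}$ is $N$-balanced, and the input is a nonnegative affine function of $x[j]$. By Proposition 8, the correlation along the line exceeds $q^{-1/2}$ with probability at most $eq^{1-\kappa/2}$.

For (6) to hold, this must happen on a set of lines of measure at least $q^{-1/2}$. By Fubini, Markov's inequality and a union bound, (6) has probability at most

$$4pq^{1/4}\cdot q^{1/2}\cdot eq^{1-\kappa/2}\le2^{-ck^2}.$$

This proves Theorem 2.

For Remark 4, every $g_\theta$ has at most $(W+1)^D$ affine pieces on a line. Each line correlation is thus at most $(W+1)^D2^{-k}$. If $k\ge2D\log_2(W+1)$, this is below $q^{-1/2}$, and (6) is impossible. The derivation of (6) used only that $k\ge C$. $\square$

### D.2 Proof of Theorem 3

The hypotheses make $k$ large and give $W,D\le k^2$. By Theorem 2, the set $\mathcal G$ of parameters that beat $k$ digits has $\Pi(\mathcal G)\le e^{-c_0k^2}$ for a constant $c_0>0$. This set does not depend on the sample.

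Let $m:=\lfloor c_1k\rfloor$ and $L:=3m+2$. Choose $c_1$ small enough that $L\le k$ and that the term $CL^2$ in Lemma 13 is at most $c_0k^2/4$. Then choose the constant in Theorem 3 large enough that the hypotheses of Lemma 12 hold, and that the remaining terms in Lemma 13 total at most $c_0k^2/4$.

Apply Lemma 12 to the first coordinates of the $x_i$. With probability at least $1-6\cdot2^{-m/4}$, it supplies a $\theta_0$ that fits the labels to within $\tau/2$. By Lemma 13, the interpolating set $S$ then has $\Pi(S)\ge e^{-c_0k^2/2}$. Hence

$$\Pr[\hat\theta\in\mathcal G]\le6\cdot2^{-m/4}+e^{-c_0k^2/2}\le2^{-ck}.\qquad\square$$

### D.3 Proof of Corollary 5

**Part 1.** Apply Theorem 3 with $k=d$. A parameter that does not beat $d$ digits has risk at least $1-2\tau-3\epsilon_d$.

**Part 2.** Let $n_0\asymp d^2$ be the largest sample size allowed in part 1. For $n\le n_0$, use part 1. For $n>n_0$, let $\alpha:=n_0/(2n)$. Let $\mu_X$ put mass $1-\alpha$ at $0$ and spread the rest uniformly over $[0,1]$.

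By a Chernoff bound, at most $n_0$ sample points are nonzero, except with probability $e^{-n_0/6}$. Given their number, those points are i.i.d. uniform. The gadget of Lemma 12 satisfies $g_{\theta_0}(0)=1=f_d(0)$, so its lift also fits the points at $0$. The proof of Theorem 3 therefore applies unchanged. With the stated probability, $\hat\theta$ errs on a set of Lebesgue measure at least $1-2\tau-3\epsilon_d$. Its risk under $\mu_X$ is at least $\alpha$ times this.

**Parts 3 and 4.** We use the standard argument of Buzaglo et al. Suppose that a set of prior mass $v$ consists of networks within $\tau$ of $f_d$ everywhere. A fixed parameter of risk greater than $t$ interpolates with probability at most $e^{-nt}$. By Fubini, $\Pr[\Delta_\tau(\hat\theta;f_d)>t]\le e^{-nt}/v$.

For continuous weights, add a zero neuron to each layer of the witness (1) and apply Lemma 13. This gives $v\ge e^{-C(d^2+WD)}\ge e^{-C'd^2}$.

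For five-valued weights, pad the witness to depth $D$ with identity layers. Prescribe the readout and all incoming parameters of two neurons per layer, so that the network computes $f_d$ exactly. This fixes at most $2(W+1)D+W\le4WD$ entries, so $v\ge5^{-4WD}$. $\square$
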